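# CONVEX MULTIOBJECTIVE PROBLEMS ON HADAMARD MANIFOLDS NEED NOT HAVE SMALL EUCLIDEAN REFORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many variables a Euclidean convex problem needs in order to reproduce the Pareto front of a geodesically convex problem. With $m$ objectives, $m$ variables always suffice. We construct a Hadamard surface, with curvature arbitrarily close to $-1$, on which $m/48-2$ variables can be necessary, even if the objectives may be monotonically rescaled. For 1-Lipschitz objectives on unit balls of $n$-dimensional Hadamard manifolds with curvature in $[-1-\delta,-1+\delta]$, $0<\delta\le 1/2$, the worst-case number of variables at accuracy $\varepsilon$ is $\varepsilon^{-\Theta(n)}$. Here $n\ge2$, $\varepsilon$ is polynomially small in $\delta/n$, and the number of objectives is unrestricted. Without rescaling, location problems with $m$ sites in the hyperbolic plane or among positive definite matrices can require $\Omega(m^{2/3})$ variables.

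*2020 Mathematics Subject Classification.* 90C29, 90C25, 53C20, 52A55.

*Key words and phrases.* Multiobjective optimization; geodesic convexity; hidden convexity; Pareto front; Hadamard manifolds.

## 1. Introduction

A problem with several conflicting criteria is summarized by its Pareto front, the set of outcomes that cannot be improved in one criterion without loss in another [17]. Descent and Newton-type methods for such problems [10] have been carried over to Riemannian manifolds [2, 15]. A standard reason for doing so is that a suitable metric can turn a nonconvex problem into a convex one [21, 22]. Li and Krishan Lal [15] give this reason for their nonmonotone quasi-Newton method. Their analysis, however, assumes that the differential of the retraction is everywhere an isometry. The retraction is then a local isometry from a Euclidean space, so the metric is flat. This suggests a basic question: *is anything lost by working only with flat spaces, if one may change variables, add variables and rescale the objectives?*

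For one smooth strongly convex objective on a complete manifold, nothing is lost: a diffeomorphism turns it into a convex quadratic, by a theorem of Boumal, Criscitiello and Rebjock [4, Theorem 1.1]. Euclidean reformulations are studied under the name of hidden convexity [9, 14], and are assumed for several objectives in [13]. In hyperbolic space, the Klein model makes all convex sublevel sets Euclidean convex at once, which has been used to transfer Euclidean algorithms [7, 16]. Beltrami's theorem says that charts which straighten all geodesics exist only in constant curvature. It does not address reformulations that use more variables, are adapted to one problem, or are only approximate.

In this paper we prove lower bounds that cover all these possibilities. We require only that the Euclidean problem reproduce the Pareto front. Our results are as follows.

First, $m$ Euclidean variables suffice for any geodesically convex problem with $m$ objectives, and this is optimal up to a constant factor already in dimension two. For every $\delta\in(0,1/2]$ there is a Hadamard surface with curvature in $[-1-\delta,-1+\delta]$ on which, for every $m$, some problem requires at least $m/48-2$ variables (Theorem 5.1).

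Second, for 1-Lipschitz objectives on a unit ball of an $n$-dimensional Hadamard manifold with these curvature bounds, accuracy $\varepsilon$ is reached with $(C/\varepsilon)^n$ variables, one for each point of a net. This is optimal up to a constant factor in the exponent. For every $n\ge2$ there is such a manifold on which $\varepsilon^{-n/400}$ variables can be necessary whenever $\varepsilon\le\varepsilon_0(\delta/n^2)^{26}$, with $\varepsilon_0$ absolute (Theorem 5.2). These problems necessarily have at least that many objectives.

Both lower bounds hold even against quasiconvex Euclidean problems, and hence after any monotone rescaling. In that class $n$ variables suffice when $\delta=0$. So the reduction given by the Klein model does not survive arbitrarily small variations of the curvature.

Third, if rescaling is not allowed, the separation occurs on standard manifolds. The location problem with $m$ suitably placed sites in the hyperbolic plane, or among positive definite matrices, requires $\Omega(m^{2/3})$ variables (Theorem 6.2).

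The counting argument is that of Alon, Frankl and Rödl [1], used with Warren's theorem [23]. The planar grid is due to Elekes [8]. Fox, Pach and Suk [11] move curves independently to either side of each incidence of such a grid in order to count intersection graphs. What we add is a realization of these independent choices by convex sets of one nearly hyperbolic metric, with polynomial margins in every dimension, and the passage to Pareto fronts.

Section 2 collects facts from Riemannian geometry. Section 3 defines Euclidean models and gives the upper bounds and the counting lemmas. Section 4 constructs the metrics. Sections 5 and 6 contain the lower bounds.

## 2. Preliminaries from Riemannian geometry

The letters $c,C$ denote positive absolute constants, which may change from line to line. In particular, they do not depend on the dimension. Derivatives are measured in the operator norm of multilinear maps. We write $[q]=\{1,\dots,q\}$ and $\mathbf 1=(1,\dots,1)$.

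A *Hadamard manifold* $M$ is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Any two of its points are joined by a unique geodesic. A set is *convex* if it contains the geodesic between any two of its points. A function is *convex* if it is convex along geodesics. We use the following facts from [5, Corollary II.2.5 and Proposition II.4.14].

**Lemma 2.1.** Let $M$ be a Hadamard manifold.

(i) The distance to a nonempty closed convex set is convex and 1-Lipschitz.

(ii) A closed connected set is convex if it is locally convex, that is, if its intersection with a small ball around each of its points is convex.

The *Klein model* of hyperbolic space $\mathbb H^n$ is the open unit ball of $\mathbb R^n$ with the metric
$$g_0=\frac{|du|^2}{1-|u|^2}+\frac{\langle u,du\rangle^2}{(1-|u|^2)^2}.$$
Its curvature is $-1$, and its geodesics are the straight chords. On $\Omega=\{|u|<1/2\}$ we have $|v|^2\le g_0(v,v)\le2|v|^2$, and the derivatives of $g_0$ of order at most three are bounded by $C$.

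**Lemma 2.2.** There is an absolute constant $c_1>0$ with the following property. Let $0<\delta\le1/2$, and let $g$ be a smooth symmetric tensor on $\Omega$ with $\|D^j(g-g_0)\|\le c_1\delta$ for $j=0,1,2$. Then $\frac14|v|^2\le g(v,v)\le4|v|^2$, and the sectional curvatures of $g$ lie in $[-1-\delta,-1+\delta]$.

*Proof.* The first claim is clear. Define $\Gamma$ by $2g(\Gamma(v,w),z)=D_vg(w,z)+D_wg(v,z)-D_zg(v,w)$. The curvature of the plane spanned by Euclidean orthonormal vectors $v,w$ is
$$\frac{D^2_{v,w}g(v,w)-\frac12D^2_{v,v}g(w,w)-\frac12D^2_{w,w}g(v,v)+g(\Gamma(v,w),\Gamma(v,w))-g(\Gamma(v,v),\Gamma(w,w))}{g(v,v)g(w,w)-g(v,w)^2}.$$
The numerator and denominator differ from those of $g_0$ by at most $Cc_1\delta$, and the denominator is at least $1/16$. □

**Lemma 2.3.** Let $|x|\le1/4$ and $|x'-x|=\eta\le c$. There is an isometry $\tau$ of $g_0$ such that $\tau(x)=x'$, $\tau$ preserves the part in the unit ball of every affine subspace containing $x$ and $x'$, and
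$$\|D^j(\tau-\mathrm{id})\|\le C\eta\quad\text{on }\Omega,\qquad 0\le j\le3.$$

*Proof.* Give $\mathbb R^{1+n}$ the Lorentz form $[\cdot,\cdot]$ of signature $(+,-,\dots,-)$. Put $p=(1,x)/\sqrt{1-|x|^2}$, define $p'$ likewise, and let $\rho_z(y)=2[y,z]z/[z,z]-y$. The Lorentz transformation $\Lambda=\rho_{p+p'}\rho_p$ sends $p$ to $p'$ and preserves every linear subspace containing both. Since $\rho_{2p}=\rho_p$ is an involution, $\|\Lambda-\mathrm{Id}\|\le C\eta$. Let $\tau$ be the induced projective map. It is a quotient of affine maps whose denominator is $1+O(\eta)$ on $\Omega$, which gives the estimates. □

## 3. Auxiliary results

Let $X$ be a closed ball of radius one in a Hadamard manifold $M$. We consider the problem
$$\min_{x\in X}F(x),\qquad F=(f_1,\dots,f_m),$$
and call it *convex* if each $f_i$ is continuous and convex. Its *attainable set* is
$$\mathcal A(F)=F(X)+\mathbb R^m_+.$$
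The Pareto front is the set of minimal elements of $\mathcal A(F)$. By compactness, $\mathcal A(F)$ is the front plus $\mathbb R^m_+$, so the two determine each other.

**Definition 3.1.** Let $\varepsilon\ge0$. An *$\varepsilon$-model of $F$ in $N$ variables* is a map $G=(G_1,\dots,G_m)$ on a convex set $K\subseteq\mathbb R^N$ such that $\mathcal A(G)=G(K)+\mathbb R_+^m$ satisfies
$$\mathcal A(F)+\varepsilon\mathbf 1\subseteq\mathcal A(G),\qquad \mathcal A(G)+\varepsilon\mathbf 1\subseteq\mathcal A(F).\tag{3.1}$$
The model is *convex* if each $G_i$ is convex, and *quasiconvex* if each $G_i$ has convex sublevel sets. We write $N^{\rm c}_\varepsilon(F)$ and $N^{\rm q}_\varepsilon(F)$ for the least possible $N$ in the two cases.

Clearly $N^{\rm q}_\varepsilon\le N^{\rm c}_\varepsilon$, and both are nonincreasing in $\varepsilon$.

**Remark 3.2.** No continuity or computability of $G$ is required. If $\pi:K\to X$ is any surjection, then $F\circ\pi$ is a 0-model. Thus changes of variables and overparametrizations are included, as are relaxations that preserve the attainable set. Rescalings are included as well. If the $\varphi_i$ are increasing bijections of $\mathbb R$ and $G$ is a convex 0-model of $(\varphi_i\circ f_i)_i$, then $(\varphi_i^{-1}\circ G_i)_i$ is a quasiconvex 0-model of $F$.

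**Lemma 3.3.** Let $F$ be a convex problem and let $\dim M=n$.

(i) $N^{\rm c}_0(F)\le m$.

(ii) If the curvature is at least $-2$ and the $f_i$ are 1-Lipschitz, then $N^{\rm c}_\varepsilon(F)\le(C/\varepsilon)^n$ for $0<\varepsilon\le1$.

(iii) If the curvature is constant, then $N^{\rm q}_0(F)\le n$.

*Proof.* Convexity along geodesics shows that $\mathcal A(F)$ is convex. For (i), take $K=\mathcal A(F)$ and $G=\mathrm{id}$.

For (ii), let $x_1,\dots,x_N$ be a maximal $\varepsilon$-separated subset of $X$. The Bishop–Gromov inequality [6] gives $N\le V(3)/V(\varepsilon/2)\le(C/\varepsilon)^n$, where $V(r)$ is the volume of an $r$-ball in constant curvature $-2$. On the standard simplex of $\mathbb R^N$ put $G(\alpha)=\sum_j\alpha_jF(x_j)$. Then $\mathcal A(G)\subseteq\mathcal A(F)$ by convexity, and the Lipschitz bound gives the first inclusion in (3.1).

For (iii), write $F$ in Cartesian or Klein coordinates. □

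A *configuration* consists of $P$ marked points in $\mathbb R^n$ and $L$ distinct proper affine subspaces, called *flats*, each containing a marked point. An *incidence* is a pair $(x,Z)$ of a marked point and a flat containing it. If there are $I$ incidences, we call
$$\kappa=\frac{I}{P+L}$$
the *richness* of the configuration.

**Definition 3.4.** A *signing* assigns a sign $s(x,Z)\in\{+1,-1\}$ to every incidence. It is *$N$-separable* if there are points $\sigma_x\in\mathbb R^N$ and affine functions $h_Z$ on $\mathbb R^N$ such that $s(x,Z)h_Z(\sigma_x)>0$ for every incidence.

**Lemma 3.5.** Every configuration has a signing which is $N$-separable only if $N>\kappa/8-1$.

*Proof.* Separability persists when $N$ increases. So it suffices to exclude $N=\lfloor\kappa/8\rfloor-1$, and we may assume that this number is nonnegative.

Warren's theorem [23] says that $I$ real polynomials of degree at most $d$ in $\nu\le I$ variables take at most $(4edI/\nu)^\nu$ sign vectors without zero entries. The quantities $h_Z(\sigma_x)$ are quadratic polynomials in at most $\nu=(N+1)(P+L)$ variables, and $t=I/\nu\ge8$. Since $8et<2^t$ for $t\ge8$, the number of $N$-separable signings is at most $(8et)^\nu<2^I$. □

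We call such a signing *hard*. The next lemma links signings to Pareto fronts.

**Lemma 3.6.** Let $s$ be a signing, and regard the marked points as points of $X$. Suppose that for each flat $Z$ there are components $f_Z^+,f_Z^-$ of $F$ and numbers $t_Z^+,t_Z^-$ such that

(a) $f_Z^\pm(x)\le t_Z^\pm$ whenever $s(x,Z)=\pm1$;

(b) no point of $X$ satisfies both $f_Z^+\le t_Z^++2\varepsilon$ and $f_Z^-\le t_Z^-+2\varepsilon$.

If $F$ has a quasiconvex $\varepsilon$-model in $N$ variables, then $s$ is $N$-separable.

*Proof.* By (3.1), for each marked point $x$ there is $\sigma_x\in K$ with $G(\sigma_x)\le F(x)+\varepsilon\mathbf 1$. Fix $Z$, and let $G_Z^\pm$ be the components of $G$ corresponding to $f_Z^\pm$. The sets $K^\pm=\{G_Z^\pm\le t_Z^\pm+\varepsilon\}$ are convex. They are disjoint by (b) and the second inclusion in (3.1). By (a), $\sigma_x\in K^\pm$ when $s(x,Z)=\pm1$. Hence the two finite sets $\{\sigma_x:s(x,Z)=\pm1\}$ have disjoint convex hulls, and an affine function strictly separates them. □

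The same component of $F$ may serve for many flats, with different thresholds.

## 4. Construction of the metrics

We first find rich configurations whose flats are well separated near the marked points.

**Definition 4.1.** Let $0<\theta\le1$. A configuration is *$\theta$-regular* if the following conditions hold.

(R1) The marked points have norm at most $1/4$ and mutual distances at least $\theta$.

(R2) A marked point not on a flat $Z$ has distance at least $\theta$ from $Z$.

(R3) If $Z\ne Z'$ contain the marked point $x$, then $\operatorname{dist}(u,Z')\ge\theta|u-x|$ for all $u\in Z$.

(R4) Each flat $Z$ comes with an affine function $\xi_Z$ on $\mathbb R^n$ which has unit gradient $e_Z$ and vanishes at the marked points of $Z$. Either $e_Z$ is parallel to $Z$, in which case we put $S_Z=Z$, or $Z=\{\xi_Z=0\}$, in which case we put $S_Z=\mathbb R^n$.

**Lemma 4.2.** For each integer $q\ge12$ there is a $q^{-5}$-regular configuration in $\mathbb R^2$ with $\kappa=q/3$. Its flats form $q$ families of $q^2$ parallel lines.

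*Proof.* Take the points $[q]\times[2q^2]$ and the lines $Z_{a,b}=\{y=ax+b\}$, where $a\in[q]$ and $b\in[q^2]$. Then $P=2q^3$, $L=q^3$ and $I=q^4$. The points have norm at most $3q^2$. A point off a line has distance at least $1/(2q)$ from it. The sine of the angle between nonparallel lines is at least $1/(2q^2)$. Scale by $q^{-3}$, and let $\xi_Z$ be the signed distance to $Z$, positive above $Z$. □

**Lemma 4.3.** For integers $n\ge8$ and $q\ge64n^2$ there is a $q^{-5}$-regular configuration in $\mathbb R^n$ with $\kappa\ge q^{n/12}/2$ and $L\le q^{3n}$.

*Proof.* Let $k=\lfloor n/4\rfloor$, so that $k\ge2$ and $k\ge n/6$. We work in $\mathbb R^k\times\mathbb R^{3k}\subseteq\mathbb R^n$.

We claim that there is a set $\mathcal M$ of $q^k$ matrices in $[q]^{3k\times k}$ such that
$$|(A-A')v|\ge\frac{|v|}{4\sqrt k}\qquad\text{for all }v\text{ and all distinct }A,A'\in\mathcal M.\tag{4.1}$$
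Fix $A'$ and choose $A$ uniformly at random. A unit vector $v$ has a coordinate with $|v_j|\ge1/\sqrt k$. Given the other entries of row $i$, at most one value of $A_{ij}$ makes $|((A-A')v)_i|<1/(2\sqrt k)$. The rows are independent, so
$$\Pr\Big(|(A-A')v|<\frac1{2\sqrt k}\Big)\le q^{-3k}.$$
The unit sphere has a net of mesh $1/(8k^{3/2}q)$ with at most $(24k^{3/2}q)^k\le q^{2k}$ points. Also $\|A-A'\|\le2kq$. Thus if (4.1) fails for $A,A'$, the displayed event occurs at a point of the net. This has probability at most $q^{-k}$, so $q^k$ matrices can be chosen one after another. The claim follows.

Take the marked points and flats
$$\big(\{0\}\times[q]^{k-1}\big)\times[2kq^2]^{3k},\qquad Z_{A,b}=\{(v,Av+b):v\in\mathbb R^k\},$$
where $A\in\mathcal M$ and $b\in[kq^2]^{3k}$. Each flat contains exactly $q^{k-1}$ marked points. With $B=(kq^2)^{3k}$ we have $L=q^kB\le q^{3n}$ and $P=q^{k-1}8^kB$. Hence
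$$\kappa=\frac{q^k}{q+8^k}\ge\frac{q^{k/2}}2\ge\frac{q^{n/12}}2.$$

The marked points have norm at most $4k^{3/2}q^2\le q^3/4$. Since $1+\|A\|^2\le4k^2q^2$, we have
$$\operatorname{dist}\big((v,y),Z_{A,b}\big)\ge\frac{|y-Av-b|}{2kq}.\tag{4.2}$$
For a marked point off the flat, this is at least $q^{-2}$.

Two distinct flats $Z,Z'$ through a marked point $x$ have distinct matrices $A,A'$. For $u=x+(v,Av)\in Z$, (4.1) and (4.2) give
$$\operatorname{dist}(u,Z')\ge\frac{|v|}{8k^{3/2}q}\ge\frac{|u-x|}{16k^{5/2}q^2}\ge q^{-4}|u-x|.$$
Scaling by $q^{-3}$ yields (R1)–(R3). For (R4), compose the orthogonal projection onto $Z$ with the first coordinate function, and normalize the gradient. □

We now encode a signing in a metric. Near each incidence we displace the marked point by a small hyperbolic isometry, which we cut off in an annulus. The pulled-back metric changes only in the annulus. There the flats are disjoint, so the changes belonging to different flats do not interfere.

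**Construction 4.4.** Let a $\theta$-regular configuration, a signing $s$ and $\delta\in(0,1/2]$ be given. Put
$$h=\theta/8,\qquad w=\theta^2/64,\qquad\eta=c_0\delta\theta^5,$$
where $c_0$ is a sufficiently small absolute constant. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

For each incidence $(x,Z)$, let $\tau_{x,Z}$ be the isometry of Lemma 2.3 that sends $x$ to $x+s(x,Z)\eta e_Z$. Define
$$\phi_{x,Z}(u)=u+\chi(|u-x|/h)\,(\tau_{x,Z}(u)-u),\qquad T_{x,Z}=\phi_{x,Z}^*g_0-g_0,$$
and set
$$g=g_0+\sum_{(x,Z)}\chi\big(\operatorname{dist}(\cdot,Z)/w\big)\,T_{x,Z}.\tag{4.3}$$
We call $(\Omega,g)$ the *block* of the signed configuration. Distances and balls in this construction and in the next lemma are Euclidean.

By Lemma 2.3,
$$\|D^j(\phi_{x,Z}-\mathrm{id})\|\le C\eta h^{-j},\qquad0\le j\le3.\tag{4.4}$$
So $\phi_{x,Z}-\mathrm{id}$ is $\frac12$-Lipschitz and supported in $\overline B(x,h)$. It is parallel to $S_Z$ at points of $S_Z$. Therefore $\phi_{x,Z}$ is a diffeomorphism of $\mathbb R^n$ which maps each of $B(x,h)$ and $S_Z$ onto itself.

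The balls $\overline B(x,h)$ are disjoint and lie in $\{|u|\le3/8\}$. Let $\Phi_Z$ be the diffeomorphism which equals $\phi_{x,Z}$ on $B(x,h)$ for every marked $x\in Z$, and is the identity elsewhere. It is 2-Lipschitz, preserves $S_Z$, and moves points by at most $C\eta$.

**Lemma 4.5.** The tensor $g$ satisfies the conclusions of Lemma 2.2 and equals $g_0$ for $|u|>3/8$. Moreover, for each flat $Z$,
$$g=\Phi_Z^*g_0\quad\text{on}\quad U_Z=\{u\in\Omega:\operatorname{dist}(u,Z)<w/2\ \text{ or }\ |u|>3/8\}.\tag{4.5}$$

*Proof.* The map $\phi_{x,Z}$ is an isometry of $g_0$ on $B(x,h/2)$ and is the identity outside $B(x,h)$. Hence $T_{x,Z}$ is supported in the annulus $h/2\le|u-x|\le h$.

Suppose that $u$ lies in this annulus and $\operatorname{dist}(u,Z)\le w$. For any other flat $Z'$ through $x$, applying (R3) to the point of $Z$ nearest to $u$ gives
$$\operatorname{dist}(u,Z')\ge\theta(h/2-w)-w\ge2w.\tag{4.6}$$
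So the summands in (4.3) have disjoint supports.

By (4.4), $\|D^jT_{x,Z}\|\le C\eta h^{-1-j}$ for $j\le2$. The $j$th derivative of the cutoff in (4.3) is bounded by $Cw^{-j}$. Thus
$$\|D^j(g-g_0)\|\le C\eta h^{-1}w^{-2}\le Cc_0\delta,\qquad j\le2,$$
and Lemma 2.2 applies.

For $|u|>3/8$, all summands vanish and $\Phi_Z$ is the identity. Consider next the tube $\operatorname{dist}(\cdot,Z)<w/2$. By (R2), it meets $\overline B(x,h)$ only when $x\in Z$. By (4.6), all summands belonging to other flats vanish on it. The cutoff belonging to $Z$ equals one on it. This proves (4.5). □

We say that a manifold *contains* a block if one of its open subsets is isometric to that block. Any countable family of blocks with the same $n$ and $\delta$ is contained in a single Hadamard manifold with curvature in $[-1-\delta,-1+\delta]$. Indeed, choose a locally finite family of disjoint copies of $(\Omega,g_0)$ in $\mathbb H^n$, and replace the metric on each by that of a block. The new metric is smooth, and it is complete because it is at least $g_0/8$.

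**Lemma 4.6.** Let a Hadamard manifold $M$ contain a block, and let $X$ be the closed unit ball of $M$ around the origin of the block. There are nonempty compact convex sets $C_Z^+,C_Z^-\subseteq X$ such that

(i) $x\in C_Z^\pm$ whenever $s(x,Z)=\pm1$;

(ii) $d(C_Z^+,C_Z^-)\ge\eta/2$;

(iii) for the configuration of Lemma 4.2, $C^-_{Z_{a,b}}\subseteq C^-_{Z_{a,b+1}}$ and $C^+_{Z_{a,b+1}}\subseteq C^+_{Z_{a,b}}$.

*Proof.* Let $Y=\{|u|\le2/5\}$. The metric is hyperbolic near $\partial Y$, so $Y$ is convex in $M$ by Lemma 2.1(ii). Lemma 2.2 then gives $Y\subseteq X$ and $d(u,u')\ge|u-u'|/2$ on $Y$. Each $\Phi_Z$ preserves $Y$. Define
$$D_Z^\pm=\{u\in Y\cap S_Z:\pm\xi_Z(u)\ge\eta\},\qquad C_Z^\pm=\Phi_Z^{-1}(D_Z^\pm).$$
The sets $D_Z^\pm$ are compact and Euclidean convex, hence $g_0$-convex. They contain $x\pm\eta e_Z$ for every marked $x\in Z$. So $C_Z^\pm$ is nonempty, compact and connected. Since $\Phi_Z(x)=x+s(x,Z)\eta e_Z$, (i) holds.

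The topological boundary of $C_Z^\pm$ lies in $U_Z$. If $S_Z=Z$, this is because $C_Z^\pm\subseteq Z$. If $S_Z=\mathbb R^n$, a boundary point either lies on $\partial Y$ or is within $C\eta<w/2$ of $Z$. By (4.5), $\Phi_Z$ is an isometry from $g$ to $g_0$ near each boundary point. Hence $C_Z^\pm$ is locally convex, and so it is convex by Lemma 2.1(ii).

Points of $D_Z^+$ and $D_Z^-$ are at Euclidean distance at least $2\eta$, and $\Phi_Z$ is 2-Lipschitz. This gives (ii).

For (iii), let $Z=Z_{a,b}$ and $Z'=Z_{a,b+1}$. By (R2), $\xi_{Z'}\le\xi_Z-\theta$. If $u\in C_Z^-$, then
$$\xi_{Z'}(\Phi_{Z'}u)\le\xi_Z(\Phi_Zu)-\theta+C\eta\le-\eta,$$
so $u\in C_{Z'}^-$. The other inclusion is symmetric. □

## 5. Lower bounds on nearly hyperbolic manifolds

We first show that Lemma 3.3(i) is optimal up to a constant factor, already on a surface.

**Theorem 5.1.** For every $\delta\in(0,1/2]$ there is a Hadamard surface with curvature in $[-1-\delta,-1+\delta]$ which has the following property. For every $m$ there are a convex problem $F$ with $m$ 1-Lipschitz objectives on a unit ball, and a number $\varepsilon>0$, such that
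$$N_0^{\rm c}(F)\ge N_0^{\rm q}(F)\ge N^{\rm q}_\varepsilon(F)\ge\frac m{48}-2.$$

*Proof.* Let $M$ contain, for every $q\ge12$, the block of the configuration of Lemma 4.2 with a hard signing. The bound is trivial for $m<24$. Otherwise, use the block with $q=\lfloor m/2\rfloor$.

Each family of parallel lines will be encoded by only two objectives. Put $T=q^2$ and $R=25/\eta$. For $a\in[q]$ define
$$f_a^-=\sum_{b=1}^TR^{b}\,d(\cdot,C^-_{Z_{a,b}}),\qquad f_a^+=\sum_{b=1}^TR^{T+1-b}\,d(\cdot,C^+_{Z_{a,b}}).$$
These functions are convex and Lipschitz. Let $F$ consist of them, with one repeated if $m$ is odd. For $Z=Z_{a,b}$ take
$$f_Z^\pm=f_a^\pm,\qquad t_Z^-=4R^{b-1},\qquad t_Z^+=4R^{T-b}.$$
We check the hypotheses of Lemma 3.6 with $\varepsilon=1$.

If $x\in C_Z^-$, the terms of $f_a^-(x)$ with index at least $b$ vanish by Lemma 4.6(iii). Since $X$ has diameter at most two,
$$f_a^-(x)\le2\sum_{j<b}R^j\le t_Z^-.$$
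The same argument applies to $C_Z^+$. Together with Lemma 4.6(i), this gives (a).

If $f_a^-(u)\le t_Z^-+2$, then $R^bd(u,C_Z^-)\le6R^{b-1}$, so $d(u,C_Z^-)\le6/R$. Likewise, $f_a^+(u)\le t_Z^++2$ implies $d(u,C_Z^+)\le6/R$. Both cannot hold, by Lemma 4.6(ii) and $12/R<\eta/2$. This gives (b).

Since the signing is hard and $\kappa=q/3$, we obtain
$$N_1^{\rm q}(F)>\frac q{24}-1\ge\frac m{48}-2.$$
Finally, divide $F$ and the accuracy by a common Lipschitz constant of the objectives. □

Next we show that the discretization in Lemma 3.3(ii) is optimal up to a constant factor in the exponent.

**Theorem 5.2.** There is an absolute constant $\varepsilon_0>0$ such that the following holds. For every $n\ge2$ and $\delta\in(0,1/2]$ there is an $n$-dimensional Hadamard manifold $M$ with sectional curvature in $[-1-\delta,-1+\delta]$ such that, for every
$$0<\varepsilon\le\varepsilon_0(\delta/n^2)^{26},$$
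some convex problem $F$ on a unit ball of $M$ satisfies
$$N^{\rm c}_\varepsilon(F)\ge N^{\rm q}_\varepsilon(F)\ge\varepsilon^{-n/400}.$$
The problem has at most $\varepsilon^{-n/8}$ objectives, each of which is the distance to a compact convex set.

*Proof.* For $n\ge8$, let $M$ contain the blocks of all configurations of Lemma 4.3, with hard signings. For $n=2$, use the surface of Theorem 5.1.

For $3\le n\le7$, start from that surface and repeatedly replace $(M,g)$ by
$$(\mathbb R\times M,\ dr^2+\cosh^2(r)\,g).$$
By the warped product formulas [3], the new manifold is complete, and each of its sectional curvatures is a convex combination of $-1$ and $-1+(k_g+1)/\cosh^2r$, where $k_g$ is a sectional curvature of $g$. So it is a Hadamard manifold with the same curvature bounds. The slice $r=0$ is totally geodesic, so the sets of Lemma 4.6 keep all their properties.

In every case, for each integer $q\ge64n^2$ we have a hard signing of a configuration with
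$$\kappa\ge q^{n/12}/2,\qquad L\le q^{3n},$$
together with sets $C_Z^\pm$ as in Lemma 4.6, where $\eta=c_0\delta q^{-25}$. For $n\le7$ we have used $q/3\ge q^{7/12}$.

Take $q=\lfloor\varepsilon^{-1/26}\rfloor$. By choosing $\varepsilon_0$ small, we make $q\delta/n^2$ larger than any prescribed absolute constant. In particular, $q\ge64n^2$ and $\varepsilon\le q^{-26}<\eta/8$.

Let $F$ consist of the functions $f_Z^\pm=d(\cdot,C_Z^\pm)$. Their number is $2L\le2\varepsilon^{-3n/26}\le\varepsilon^{-n/8}$. With $t_Z^\pm=0$, condition (a) of Lemma 3.6 is Lemma 4.6(i). Condition (b) follows from Lemma 4.6(ii), because $4\varepsilon<\eta/2$. Therefore
$$N^{\rm q}_\varepsilon(F)>\frac{q^{n/12}}{16}-1\ge q^{n/13}\ge\varepsilon^{-n/351}\ge\varepsilon^{-n/400}.$$
The second and third inequalities hold once $q$ exceeds an absolute constant, since then also $q\ge\varepsilon^{-1/27}$. □

**Remark 5.3.** For fixed $\delta$ and large $n$, accuracy $n^{-53}$ can require $n^{n/8}$ variables. By Lemma 3.3(iii), $n$ variables give an exact quasiconvex model when $\delta=0$. Thus the reformulation behind [7, 16] has no counterpart with polynomially many variables under curvature bounds alone. These are lower bounds on the size of a reformulation. They do not bound the running time of intrinsic algorithms.

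**Remark 5.4.** The lower bounds do not rely on nonsmoothness. Let $o$ be the center of $X$ and $\gamma>0$. Each function $f_i+\gamma d(o,\cdot)^2$ is strongly convex. By the theorem of Greene and Wu [12], it is a uniform limit of smooth functions with positive definite Hessian. So there is $\widetilde F$ with such components which is within $\varepsilon/2$ of $F$ on $X$. Every $(\varepsilon/2)$-model of $\widetilde F$ is an $\varepsilon$-model of $F$. Hence both lower bounds hold for $\widetilde F$ at accuracy $\varepsilon/2$. No bound on the condition number of $\widetilde F$ is claimed.

**Remark 5.5.** Tancer [20] showed that no fixed $\mathbb R^N$ represents the intersection patterns of all finite projective planes by convex sets. The argument of Lemma 3.6, applied to the sets $C_Z^\pm$ and the marked points, gives the same conclusion for finite families of compact convex sets in the single surface of Theorem 5.1.

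## 6. Location problems on standard manifolds

The metrics above were built for the purpose. We now show that, without rescaling, a separation already occurs for the location problem
$$F(x)=\big(d(x,a_1),\dots,d(x,a_m)\big)\tag{6.1}$$
in the hyperbolic plane. Counting is replaced by algebraic independence.

We use the following theorem of Ostrowski [18]. Let $\mathbb K$ be a field of meromorphic functions on a domain which contains $\mathbb C$ and is closed under differentiation. If meromorphic functions $t_1,\dots,t_I$ have derivatives in $\mathbb K$ and are algebraically dependent over $\mathbb K$, then some nontrivial linear combination of them with constant coefficients lies in $\mathbb K$.

Consider a configuration of points and oriented lines in $\mathbb R^2$. Let $r_x=|x|$, and let $\rho_Z$ be the distance from the origin to $Z$. After a generic translation, all the numbers $r_x^2$ and $\rho_Z^2$ are distinct, since each coincidence is a nontrivial polynomial condition on the origin.

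For an incidence $(x,Z)$, let $\zeta_{x,Z}$ be the signed distance along $Z$ from its point nearest the origin to $x$. Thus $\zeta_{x,Z}^2=r_x^2-\rho_Z^2\ne0$. For large $\omega$, scale the configuration by $\omega^{-1/2}$ and place it in the Klein disk. The signed hyperbolic arclength from the midpoint of the chord $Z$ to $x$ is then
$$t_{x,Z}(\omega)=\operatorname{artanh}\frac{\zeta_{x,Z}}{\sqrt{\omega-\rho_Z^2}}.$$

**Lemma 6.1.** The $I$ functions $t_{x,Z}$ are algebraically independent over $\mathbb C$.

*Proof.* Let $\mathbb K$ be the field generated over $\mathbb C(\omega)$ by all the roots $\sqrt{\omega-\rho_Z^2}$. We have
$$t_{x,Z}'(\omega)=-\frac{\zeta_{x,Z}}{2(\omega-r_x^2)\sqrt{\omega-\rho_Z^2}}\in\mathbb K.$$
If the functions were dependent, Ostrowski's theorem would give constants $c_{x,Z}$, not all zero, with $H=\sum c_{x,Z}t_{x,Z}\in\mathbb K$.

Fix a marked point $x$. Every branch of the algebraic function $H$ is meromorphic at $r_x^2$, so its derivative has residue zero there. The points $\rho_Z^2$ are distinct, so analytic continuation changes the signs of the square roots independently. Only the terms belonging to $x$ have a pole at $r_x^2$, and their residues are $\pm c_{x,Z}/2$. Hence
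$$\sum_{Z\ni x}\pm c_{x,Z}=0$$
for every choice of signs. All $c_{x,Z}$ therefore vanish, a contradiction. □

**Theorem 6.2.** Let $M$ be a Hadamard manifold containing a complete totally geodesic surface of constant negative curvature. For every $m\ge4$ there are sites $a_1,\dots,a_m$ in a unit ball of $M$, and a number $\varepsilon>0$, such that problem (6.1) satisfies
$$N_0^{\rm c}(F)\ge N_\varepsilon^{\rm c}(F)\ge c\,m^{2/3}-1.$$

*Proof.* Let $\mu=\lfloor m/2\rfloor$ and $k=\lceil\mu^{1/3}\rceil$. In $\mathbb R^2$ take the sites $(0,i)$ and $(1,j)$ for $i,j\in[\mu]$, repeating one if $m$ is odd. The flats are the $L=\mu^2$ lines from $(0,i)$ to $(1,j)$.

The marked points are the points of these lines whose abscissa is a reduced fraction $u/v\in(0,1)$ with $v\le k$. There are $J\ge ck^2$ such fractions, and $I=J\mu^2$. A marked point above $u/v$ has ordinate $((v-u)i+uj)/v$, so $P\le Jk\mu$. Consequently,
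$$\kappa\ge\frac1{k/\mu+1/J}\ge c\,m^{2/3}.$$

Let $N$ be the largest integer with $N+1<\kappa$. We may assume $N\ge0$, and it suffices to exclude models in $N$ variables. Let $W\subseteq\mathbb R^I$ be the set of all vectors $(h_Z(\sigma_x))_{(x,Z)}$, with $\sigma_x\in\mathbb R^N$ and $h_Z$ affine. It is the image of a polynomial map in at most $(N+1)(P+L)<I$ variables. Hence some nonzero polynomial $Q$ vanishes on $W$.

Translate the configuration generically. By Lemma 6.1, there are arbitrarily large $\omega$ for which $t=(t_{x,Z}(\omega))$ satisfies $Q(t)\ne0$. For such $\omega$,
$$t\notin\overline W.\tag{6.2}$$
Scale the sites and marked points by $\omega^{-1/2}$, and place them in the given surface through its Klein model. For large $\omega$ they lie in a unit ball $X$. Distances in the surface are a fixed multiple $\lambda>0$ of those in $\mathbb H^2$.

Suppose that $G:K\to\mathbb R^m$ is a convex $\varepsilon$-model in $N$ variables. Choose $\sigma_x\in K$ with $G(\sigma_x)\le F(x)+\varepsilon\mathbf 1$. Let $Z$ be the line from the site $a$ to the site $b$, and put $D=d(a,b)$. The triangle inequality and (3.1) give
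$$D-2\varepsilon-G_b\le G_a\quad\text{on }K.$$
The left side is concave, the right side is convex, and both are finite on $K$. By Fenchel's duality theorem [19, Theorem 31.1], an affine function $h_Z$ lies between them on $K$. A marked point $x\in Z$ satisfies $d(a,x)+d(x,b)=D$. Therefore
$$d(a,x)-3\varepsilon\le h_Z(\sigma_x)\le d(a,x)+\varepsilon.$$

Now $d(a,x)-\lambda t_{x,Z}$ depends only on $Z$. Subtracting this constant from $h_Z$ and dividing by $\lambda$, we obtain a point of $W$ within $3\varepsilon/\lambda$ of $t$ in the maximum norm. For sufficiently small $\varepsilon$, this contradicts (6.2). Hence $N_\varepsilon^{\rm c}(F)\ge N+1\ge\kappa-1$. □

**Example 6.3.** Let $M=\mathbb H^2$. The problems of Theorem 6.2 need at least $c\,m^{2/3}-1$ variables in every exact convex model. By Lemma 3.3(iii), they have exact quasiconvex models in two variables. So the restriction to convex models in Theorem 6.2 cannot be removed in general.

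**Example 6.4.** Let $M$ be the manifold of $p\times p$ symmetric positive definite matrices, $p\ge2$, with the affine-invariant metric
$$\langle U,V\rangle_A=\operatorname{tr}(A^{-1}UA^{-1}V).$$
The matrices $\operatorname{diag}(B,\mathrm{Id}_{p-2})$, with $B$ positive definite of order two and $\det B=1$, form a complete totally geodesic surface of constant negative curvature. By Theorem 6.2, there are $A_1,\dots,A_m\in M$ such that every exact convex model of
$$\min_A\ \Big(\big\|\log(A_1^{-1/2}AA_1^{-1/2})\big\|_F,\ \dots,\ \big\|\log(A_m^{-1/2}AA_m^{-1/2})\big\|_F\Big)$$
has at least $c\,m^{2/3}-1$ variables. Thus no number of variables depending only on $p$ suffices, even for $p=2$. Our arguments do not decide whether the same is true on this manifold for quasiconvex models.
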